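# Support vector machines and the limits of bias correction in high-dimension, low-sample-size settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hard-margin linear support vector machine (SVM) is biased in high-dimension, low-sample-size (HDLSS) settings. Nakayama, Yata and Aoshima (2017) removed the bias by shifting the intercept, using as few as two observations per class and no parametric model. We ask whether such a shift still exists when the variables are standardized or the margin is measured in another norm. For fixed sample sizes $n_1,n_2$, we show that the $\ell_p$-SVM has a bias correction if and only if $p/(p-1)$ is an even integer not exceeding $\min(n_1,n_2)$. The SVM on standardized variables never has one. For this SVM, and whenever $p/(p-1)$ is not an even integer, every data-driven intercept does no better than guessing on some nearly Gaussian populations for which a perfect intercept exists. Finally, we let the sample sizes grow with the dimension $d$ and show that order $\log d$ observations are necessary and sufficient for a correction.

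## 1. Introduction

HDLSS data consist of very many variables measured on a few individuals. Let $\pi_1$ and $\pi_2$ be $d$-variate populations with means $\mu_i=(\mu_{i1},\dots,\mu_{id})^T$ and covariance matrices $\Sigma_i$. The training data are independent samples of sizes $n_1,n_2\ge2$, and $x_0$ is an independent observation to be classified. Put $N=n_1+n_2$ and $\Delta=\|\mu_1-\mu_2\|^2$. Let $e(i)$ be the probability of misclassifying $x_0\in\pi_i$. A classifier is *consistent* if

$$e(1)\to0\quad\text{and}\quad e(2)\to0\qquad\text{as }d\to\infty. \tag{1}$$

Hall et al. (2005) found that the SVM can violate (1) when the classes differ in size or spread. Chan and Hall (2009) and Aoshima and Yata (2014) gave adjusted classifiers. Nakayama et al. (2017) identified the bias of the SVM as $\kappa/\Delta$, where $\kappa=\operatorname{tr}(\Sigma_1)/n_1-\operatorname{tr}(\Sigma_2)/n_2$. Their bias-corrected SVM (BC-SVM) keeps the weight vector and moves the intercept. For weakly dependent variables, it is consistent with $N$ fixed as soon as $\Delta/d^{1/2}\to\infty$.

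Similar corrections were later found for the Gaussian kernel (Nakayama et al., 2020) and for distance-weighted discrimination (Egashira et al., 2021). Under normality, Huang et al. (2010) corrected diagonal discriminant rules, and Lyu et al. (2025) determined how the SVM intercept should be rebalanced. Nakayama (2026) showed that the BC-SVM overcorrects under dominant eigenvalues, where the SVM score stays random in the limit. To our knowledge, no earlier work asks whether a correction can fail to exist when the score concentrates and a perfect intercept is available.

Consider an example. Let $n_1=n_2=10$, $\Sigma_1=\Sigma_2=I_d$ and $\Delta=d^{2/3}$. Let $\pi_2$ be a translate of $\pi_1$, with independent variables whose densities are within 1% of normal densities. Then $\kappa=0$, and the ordinary SVM is consistent. Now standardize each variable before training, as is routine in practice. We shall prove that every rule for choosing the intercept has $e(1)+e(2)\to1$ on some such populations, although an intercept satisfying (1) exists for them. This includes the BC-SVM and any intercept chosen by cross-validation or the bootstrap.

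Section 2 gives the asymptotic form of the standardized SVM and the $\ell_p$-SVM. Section 3 determines which of them can be corrected when $N$ is fixed. Section 4 shows that the others need, and can be corrected with, order $\log d$ observations. All proofs are in the Appendix.

## 2. SVMs in HDLSS Settings

### 2.1. Hard-margin SVMs with other norms

List the training observations as $x_1,\dots,x_N$, with those from $\pi_1$ first. Put $t_j=-1$ for $j\le n_1$ and $t_j=1$ otherwise. Let $z_k\in\mathbb R^N$ hold the $N$ training values of the $k$th variable.

For $z\in\mathbb R^N$, let $\bar z$ be its mean and $S(z)=\sum_j(z_j-\bar z)^2$. Let $D(z)$ be the mean of its last $n_2$ entries minus the mean of its first $n_1$ entries. We consider two problems, both subject to $t_j(w^Tx_j+b)\ge1$ for all $j$.

- The **$\ell_p$-SVM**, $1<p<\infty$, minimizes $\|w\|_p$. For it, put $q=p/(p-1)$ and $\omega(z)=1$. The ordinary SVM is the case $p=2$.
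- The **standardized SVM** minimizes $\sum_kS(z_k)w_k^2$. This is the ordinary SVM applied after each variable is divided by its standard deviation over the training data. For it, put $q=2$ and $\omega(z)=1/S(z)$.

We take $d\ge N$. Under the assumptions below, the $x_j$ are then linearly independent almost surely. Let $\psi(u)=|u|^{q-1}\operatorname{sgn}(u)$, $u(a,z)=\sum_ja_jt_jz_j$ and

$$\mathcal A=\Big\{a\in[0,1]^N:\ \sum_{j\le n_1}a_j=\sum_{j>n_1}a_j=1\Big\}.$$

Let $\hat a$ minimize $Q(a)=\sum_k\omega(z_k)|u(a,z_k)|^q$ over $\mathcal A$. The SVM weight vector is a positive multiple of $\hat w$, where

$$\hat w_k=\omega(z_k)\,\psi\{u(\hat a,z_k)\}. \tag{2}$$

This is the usual convex hull duality (Bennett and Bredensteiner, 2000). Indeed, $w$ is feasible for some $b$ exactly when $\sum_kw_ku(a,z_k)\ge2$ on $\mathcal A$. The first-order condition at $\hat a$ makes $2\hat w/Q(\hat a)$ feasible, and this vector attains equality in Hölder's inequality at $a=\hat a$.

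A *threshold* is any statistic $\hat c$ of the training data. It assigns $x_0$ to $\pi_1$ when $\hat w^Tx_0<\hat c$, and to $\pi_2$ otherwise. Every way of choosing the intercept has this form.

### 2.2. Asymptotic properties of the SVMs

The populations may change with $d$. We impose two conditions.

**(C-i)** Under each $\pi_i$, the $d$ variables are independent.

**(C-ii)** Each variable has a density bounded by $Ke^{-|x|/K}$, where $K$ does not depend on $d$.

When $\Delta/d^{1/2}\to\infty$, these imply the assumptions under which Nakayama et al. (2017, Theorem 2) proved the BC-SVM consistent. Our negative results therefore lie inside their model.

Let $f(z)=\omega(z)\psi\{D(z)\}$, and define

$$m_i=\sum_{k=1}^d\mu_{ik}Ef(z_k),\qquad \Gamma=m_2-m_1,\qquad \theta=\frac{m_1+m_2}{2}. \tag{3}$$

**Lemma 1.** *Under (C-i) and (C-ii), there is a constant $C=C(q,K)$ such that*

$$E|\hat w^Tx_0-m_i|\le N^Cd^{1/2}\qquad\text{when }x_0\in\pi_i,\ i=1,2.$$

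Thus $\Gamma$ is the gap between the scores of the two classes, and $\theta$ is the ideal threshold. If $\Gamma/(N^Cd^{1/2})\to\infty$, then for $x_0\in\pi_i$,

$$\frac2\Gamma(\hat w^Tx_0-\hat c)=(-1)^i+\frac{2(\theta-\hat c)}{\Gamma}+o_p(1). \tag{4}$$

For the ordinary SVM, $\Gamma=\Delta$, and with its own intercept the middle term is the bias $\kappa/\Delta+o_p(1)$.

For fixed $N$, we call $\hat c$ a **bias correction** if the left side of (4) is $(-1)^i+o_p(1)$ whenever (C-i), (C-ii) and $\Gamma/d^{1/2}\to\infty$ hold. Equivalently, $\hat c=\theta+o_p(\Gamma)$. Up to normalization, this is the property proved for the BC-SVM. It implies (1).

## 3. Existence of a Bias Correction

In this section $N$ is fixed. We first treat every linear classifier whose $k$th weight is $f(z_k)$, for an arbitrary function $f$. The ideal threshold is again defined by (3). Call $f$ *tame* if $\int f(z)^2e^{-\|z\|_1/K}dz<\infty$ for every $K>0$.

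**Theorem 1.** *For a tame $f$, the following are equivalent.*

1. *Some statistic satisfies $\hat c=\theta+o_p(d)$ for all populations obeying (C-i) and (C-ii).*
2. *Some statistic satisfies $\hat c=\theta+O_p(d^{1/2})$ for all such populations.*
3. *There is a tame function $g$ with $Ef(z_k)=Eg(z_k^-)$ for all such populations, where $z_k^-$ is $z_k$ with the last observation of each class deleted.*

So there is no intermediate rate. The ideal threshold can be estimated exactly when one observation of each class is redundant for the expected weights. For the SVMs, the answer is as follows.

**Theorem 2.** *Fix $n_1,n_2\ge2$. The $\ell_p$-SVM has a bias correction if and only if*

$$q=\frac p{p-1}\ \text{ is an even integer and }\ q\le\min(n_1,n_2).$$

*The standardized SVM has no bias correction.*

**Remark 1.** The ordinary SVM is thus the only $\ell_p$-SVM that can be corrected with two or three observations per class. The next case is $p=4/3$, which needs four.

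**Remark 2.** Theorem 1 builds on the degree of an unbiasedly estimable functional (Halmos, 1946), but it applies to biased estimators too. Our lower bounds use moment matching, as in Lepski et al. (1999), where even exponents are also exceptional, and Tian et al. (2017).

**Remark 3.** These results concern changes of the intercept only. If $n_i\ge3$, one can set aside one observation per class *before* standardizing and training, and take the average of their two scores as the threshold. By Lemma 1, this is a bias correction for the SVM trained on the other $N-2$ observations. Theorem 2 shows that it has no counterpart for the standardized SVM trained on all the data.

## 4. Bias Correction When the Sample Sizes May Grow

### 4.1. Failure of every intercept

The next result covers both fixed and growing $N$.

**Theorem 3.** *Consider the standardized SVM, or an $\ell_p$-SVM whose $q$ is not an even integer. Let $\varepsilon\in(0,1)$ and $1/M\le n_1/n_2\le M$. There is a constant $C_0=C_0(q,\varepsilon,M)>1$ with the following property. Let $\Delta_d>0$ be any sequence such that*

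$$C_0^N\Big(\frac{d^{1/2}}{\Delta_d}+\frac{\Delta_d}{d}\Big)\to0. \tag{5}$$

*Then, for every threshold $\hat c$, there are populations obeying (C-i) and (C-ii) such that, for large $d$:*

- *(a) $\pi_2$ is the translate of $\pi_1$ by $(\Delta_d/d)^{1/2}(1,\dots,1)^T$, and $\Sigma_1=\Sigma_2=I_d$. Each marginal density is within a factor $1\pm\varepsilon$ of the normal density with the same mean and variance.*
- *(b) $\Gamma\ge C_0^{-N}\Delta_d$, and the ideal threshold $\theta$ satisfies (1).*
- *(c) The threshold $\hat c$ has $e(1)+e(2)\to1$.*

For fixed $N$, condition (5) is the whole range $d^{1/2}\ll\Delta\ll d$. The threshold may even use the true values of $\mu_2-\mu_1$, $\Sigma_1$ and $\Sigma_2$, since (a) fixes them.

### 4.2. A bias correction by duplication

Theorem 3 reaches sample sizes of order $\log d$. We now construct a correction that works beyond this order.

Split the first $2r$ observations of class $i$ into $r$ pairs. For $I\subset\{1,\dots,r\}$, obtain $z^{i,I}$ from $z$ by overwriting the second member of each pair in $I$ with a copy of the first. For $I\ne\emptyset$, let $z_{(i,I)}$ be the original second member of pair $\min I$. This value does not appear in $z^{i,I}$, so it can act as a test observation. Define

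$$U_i(z)=\sum_{I\ne\emptyset}(-1)^{|I|+1}f(z^{i,I})\,z_{(i,I)},\qquad \hat c_r=\frac12\sum_{k=1}^d\{U_1(z_k)+U_2(z_k)\}. \tag{6}$$

**Theorem 4.** *Consider any SVM of Section 2.1 under (C-i) and (C-ii). Let $n_*=\min(n_1,n_2)$ and $q_0=\lceil q\rceil$. There is a constant $C=C(q,K)$ such that, for $q_0<r\le n_*/4$,*

$$E|\hat c_r-\theta|\le N^C\Big\{2^rd^{1/2}+\Big(\frac{4r}{n_*}\Big)^{r-q_0}d\Big\}.$$

For $\gamma\in(1/2,1)$, let $\mathcal P_\gamma$ be the class of population sequences obeying (C-i), (C-ii) and $\Gamma\ge d^\gamma$ for large $d$.

**Corollary 1.** *Consider an SVM as in Theorem 3, with $n_1=n_2=n=d^{o(1)}$. There are constants $0<c_1<c_2$, depending only on $q$ and $\gamma$, such that:*

1. *If $n\le c_1\log d$, every threshold has $e(1)+e(2)\to1$ somewhere in $\mathcal P_\gamma$.*
2. *If $n\ge c_2\log d$, the threshold $\hat c_r$ with $r=\lceil(\gamma/2-1/4)\log_2d\rceil$ satisfies (1) throughout $\mathcal P_\gamma$.*

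For the ordinary SVM, $n=2$ suffices for every $\gamma$. Standardization therefore raises the sample size needed for bias correction from two to order $\log d$.

**Remark 4.** The alternating sum in (6) has the form of the Boolean sums behind iterated bootstrap correction (Jiao et al., 2018). Here duplication gives a remainder that is exponentially small in $r$, with no smoothness assumption on the densities. In Corollary 1, each $U_i$ has at most $2d^{1/4}$ terms. We have not determined the best constants $c_1,c_2$, and the positive results are proved only for independent variables.

## Appendix A

The positive constants $c$ and $C$ may change from line to line. They depend only on $q$ and $K$, and also on $\varepsilon$ and $M$ in the proof of Theorem 3. Since $N\ge4$, constant factors can be absorbed into $N^C$ or $C^N$. Let $\varphi$ be the density of $Z\sim N(0,1)$. For functions $g_1,g_2$ on $\mathbb R$, write

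$$[g_1,g_2]=\int f(z)\prod_{j\le n_1}g_1(z_j)\prod_{j>n_1}g_2(z_j)\,dz.$$

We use three consequences of (C-ii) for $z=z_k$.

- $R=\max_j|z_j-\bar z|$ satisfies $ER^l=O(N)$ for each fixed $l>0$.
- For $h\ne0$, the variable $u(h,z)$ has a density bounded by $KN/\|h\|_1$.
- Let $S_4$ be the centered sum of squares of any four entries. Then $S\ge S_4$ and $ES_4^{-1}\le C$. This holds because $4S_4$ is at least the sum of the squared differences between one entry and the other three, and $\|x\|^{-2}$ is locally integrable on $\mathbb R^3$.

We also use the Gaussian integral

$$\frac1{S(z)}=\int_0^\infty\!\!\int_{\mathbb R}\Big(\frac{\lambda N}{\pi}\Big)^{1/2}\prod_{j=1}^Ne^{-\lambda(z_j-y)^2}\,dy\,d\lambda. \tag{A.1}$$

### Proof of Lemma 1

Put $f_a(z)=\omega(z)\psi\{u(a,z)\}$. Let $a^0\in\mathcal A$ be uniform within each class, so that $f=f_{a^0}$.

*Step 1: uniform concentration.* If $\sum_jh_jt_j=0$, then $|u(h,z)|\le R\|h\|_1$. Hence, with $L=\omega R^{q-1}$ and $\alpha=\min(1,q-1)$,

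$$|f_a|\le CL,\qquad |f_a-f_{a'}|\le CL\|a-a'\|_1^\alpha\qquad(a,a'\in\mathcal A). \tag{A.2}$$

We have $E\{L^2(1+R)^2\}\le N^C$. In the standardized case this follows from $L\le S^{-1/2}$ and $LR\le1$. Define

$$Y(a)=\sum_kf_a(z_k)x_{0k},\qquad G_j(a)=\sum_kf_a(z_k)\,t_j(z_{kj}-\bar z_k),$$

and let $\bar Y$ and $\bar G_j$ be their expectations.

The set $\mathcal A$ is covered by $(C/\epsilon)^N$ balls of $\ell_1$-radius $\epsilon$. Symmetrization and Dudley's entropy bound (van der Vaart and Wellner, 1996, Sections 2.2–2.3) therefore give the following inequality. If independent processes $X_k$ on $\mathcal A$ have sup norm and $\alpha$-Hölder constant at most $L_k$, then

$$E\sup_a\Big|\sum_k\{X_k(a)-EX_k(a)\}\Big|\le C\Big(N\sum_kEL_k^2\Big)^{1/2}.$$

Applying it to $Y$ and to each $G_j$, we obtain

$$E\sup_a|Y-\bar Y|+E\sup_a\|G-\bar G\|_\infty\le N^Cd^{1/2}. \tag{A.3}$$

*Step 2: the dual solution.* For $u\ne u'$, homogeneity and compactness give

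$$c(|u|+|u'|)^{q-2}\le\frac{\psi(u)-\psi(u')}{u-u'}\le C(|u|+|u'|)^{q-2}. \tag{A.4}$$

Fix $a\in\mathcal A$ and put $h=a-a^0$. The entries of $h$ sum to zero in each class. By exchangeability, $\bar G_j(a^0)$ is constant in each class. So $h^T\bar G(a^0)=0$, and (A.4) gives

$$h^T\bar G(a)\ge c\sum_kE\big[\omega(z_k)\{|u(a,z_k)|+|D(z_k)|\}^{q-2}u(h,z_k)^2\big].$$

With probability at least $1/2$, we have $R\le CN$, $|D|\ge c/N$ and $|u(h,z_k)|\ge c\|h\|_1/N$ simultaneously. On this event $\omega\ge N^{-C}$. Thus

$$h^T\bar G(a)\ge dN^{-C}\|h\|_1^2.$$

For $\hat h=\hat a-a^0$, the optimality of $\hat a$ gives $\hat h^TG(\hat a)\le0$. Hence $dN^{-C}\|\hat h\|_1\le\sup_a\|G-\bar G\|_\infty$, and (A.3) yields $E\|\hat h\|_1\le N^Cd^{-1/2}$.

*Step 3: the score.* We claim that $E|f_a-f|\le N^C\|h\|_1$. For $q\ge2$, this follows from (A.2). For $q<2$, (A.4) gives $|f_a-f|\le C|D|^{q-2}R\|h\|_1$. Apply Hölder's inequality with an exponent $l>1$ such that $(2-q)l<1$, and use the density bound for $D$.

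It follows that $|\bar Y(\hat a)-\bar Y(a^0)|\le dN^C\|\hat h\|_1$. Since $\hat w^Tx_0=Y(\hat a)$ and $m_i=\bar Y(a^0)$, Step 2 and (A.3) complete the proof. ∎

### A construction for the lower bounds

Let $\xi$ be a random element of a finite set, and let $\sigma(\xi)\in\{-1,1\}$. To each value of $\xi$ attach densities $\rho_{1\xi},\rho_{2\xi}$ obeying (C-ii), with means $\mu_1(\xi),\mu_2(\xi)$. Put $F_\xi=[\rho_{1\xi},\rho_{2\xi}]$. Suppose that

$$E_\xi\big\{\sigma(\xi)\,\rho_{1\xi}^{\otimes n_1}\otimes\rho_{2\xi}^{\otimes n_2}\big\}=0\quad\text{on }\mathbb R^N. \tag{A.5}$$

In particular, $E_\xi\sigma=0$. Draw $v$ uniformly from $[-1,1]$. Given $v$, draw $\xi_1,\dots,\xi_d$ independently from the law of $\xi$ reweighted by $1+v\sigma(\xi)$. Give the $k$th variable the densities attached to $\xi_k$.

By (A.5), the conditional law of the training data given $v$ does not depend on $v$. So **every threshold is independent of $v$**. On the other hand, Chebyshev's inequality gives

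$$m_i=d(A_i+vB_i)+O_p\big(d^{1/2}\max_\xi|F_\xi|\big), \tag{A.6}$$

where $A_i=E_\xi\{\mu_i(\xi)F_\xi\}$ and $B_i=E_\xi\{\sigma(\xi)\mu_i(\xi)F_\xi\}$.

We obtain (A.5) from finite differences. Let $J\sim\mathrm{Bin}(l,1/2)$ and $\eta>0$. If $P$ is a polynomial of degree at most $l$ whose coefficient of degree $l$ is $P_l$, then

$$E\{(-1)^{l-J}P(\eta J/l)\}=l!\,\Big(\frac{\eta}{2l}\Big)^lP_l. \tag{A.7}$$

**Lemma A.1.** *Let $N$ be fixed and $f$ be tame. Let $\rho_0,\rho_1,\rho_2$ be densities obeying (C-ii), and put $h=\rho_1-\rho_0$. Suppose that $\int xh(x)dx\ne0$ and $[h,\rho_2]\ne0$. Then no statistic satisfies $\hat c=\theta+o_p(d)$ for all populations obeying (C-i) whose $k$th marginal densities are $\rho_0+\beta_kh$ and $\rho_2$, with $\beta_k\in[0,1]$.*

*Proof.* Take $l=n_1+1$, $\xi=J$, $\sigma=(-1)^{l-J}$, $\rho_{1\xi}=\rho_0+(J/l)h$ and $\rho_{2\xi}=\rho_2$. The joint density has degree at most $n_1$ in $J/l$. So (A.7) gives (A.5), $B_2=0$ and

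$$B_1=l!\,(2l)^{-l}\,[h,\rho_2]\int xh(x)\,dx\ne0.$$

By (A.6), $\theta/d=(A_1+A_2+vB_1)/2+o_p(1)$. As $\hat c$ is independent of $v$,

$$P(|\hat c-\theta|>d|B_1|/8)\ge1/2-o(1).$$

For each $d$, the same bound holds conditionally on some realization of $(\xi_1,\dots,\xi_d)$. ∎

### Proof of Theorem 1

Statement 2 implies statement 1. If statement 3 holds, then $\sum_kg(z_k^-)(z_{kn_1}+z_{kN})/2$ has mean $\theta$ and variance $O(d)$. This gives statement 2.

Assume statement 1, and let $\rho_1,\rho_2$ obey (C-ii). If $\rho_1$ has nonzero mean, Lemma A.1 with $\rho_0=\varphi$ shows that $[\rho_1-\varphi,\rho_2]=0$. If it has mean zero, apply this to $(1-\beta)\rho_1+\beta\varphi(\cdot-1)$ and let $\beta\to0$. In the same way, $[\rho_1,\rho_2-\varphi]=0$.

The polynomial $\beta\mapsto[\rho_1-\varphi,\varphi+\beta(\rho_2-\varphi)]$ vanishes on $[0,1]$. Its top coefficient $[\rho_1-\varphi,\rho_2-\varphi]$ is therefore zero too. Hence

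$$[\rho_1,\rho_2]=\int f\,\{\rho_1^{\otimes n_1}-(\rho_1-\varphi)^{\otimes n_1}\}\otimes\{\rho_2^{\otimes n_2}-(\rho_2-\varphi)^{\otimes n_2}\}.$$

After expansion, each term has a factor $\varphi$ in at least one coordinate of each class. Integrate out the coordinates carrying $\varphi$, and relabel the others within their classes. The signed sum of the resulting functions is a function $g$ of $z^-$ that does not depend on $\rho_1$ or $\rho_2$. It is tame by Jensen's inequality. ∎

### Proof of Theorem 2

Suppose that $q$ is even and $q\le\min(n_1,n_2)$. Each monomial of $f=D^{q-1}$ involves at most $n_i-1$ observations from class $i$. Relabeling them gives statement 3 of Theorem 1, and statement 2 then supplies a bias correction.

Suppose that $q$ is even and, without loss of generality, $q>n_1$. Take $\rho_0=\varphi$, $\rho_1=\varphi(\cdot+1)$ and $\rho_2=\varphi(\cdot-1)$ in Lemma A.1. The polynomial

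$$\Psi(x)=E\{x+(1/n_1+1/n_2)^{1/2}Z\}^{q-1}$$

has nonnegative coefficients and degree $q-1\ge n_1$. Hence

$$[\rho_1-\rho_0,\rho_2]=\sum_{j=0}^{n_1}(-1)^{n_1-j}\binom{n_1}{j}\Psi(1+j/n_1)>0.$$

For the populations of Lemma A.1 we have $d\Psi(1)\le\Gamma=O(d)$. A bias correction would then satisfy $\hat c=\theta+o_p(d)$, which contradicts that lemma.

The remaining cases follow from Theorem 3 with $\Delta_d=d^{3/4}$, because a bias correction implies (1). The proof of Theorem 3 does not use Theorem 2. ∎

### Proof of Theorem 3

*Step 1: the populations.* Let

$$H(x)=\pi^{-1/2}\frac{d^4}{dx^4}e^{-x^2},\qquad\text{with Fourier transform }\ \hat H(y)=y^4e^{-y^2/4}.$$

The function $H$ is even and is orthogonal to $1$, $x$ and $x^2$. Choose $\eta>0$ so that $\eta|H|\le\varepsilon\varphi(\cdot\pm1)$.

Let $\xi=(s,J)$, where $s$ is a uniform sign and $J\sim\mathrm{Bin}(N,1/2)$ is independent of $s$. Put $\delta=(\Delta_d/d)^{1/2}$ and

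$$\rho_{1\xi}=\varphi(\cdot-s)+\frac{\eta J}{N}H,\qquad\rho_{2\xi}=\rho_{1\xi}(\cdot-\delta),\qquad\sigma=s(-1)^{N-J}.$$

These densities have means $s$ and $s+\delta$, and variance one. For $\delta\le1$, all the resulting populations satisfy (a), and satisfy (C-ii) with an absolute $K$.

The joint density is a polynomial of degree $N$ in $\eta J/N$, and its top coefficient does not depend on $s$. So (A.7) and $Es=0$ give (A.5). Write $T(\delta)=[H,H(\cdot-\delta)]$ and $\bar F(\delta)=E_\xi F_\xi$. By (A.7) again,

$$A_2-A_1=\delta\bar F(\delta),\qquad B_1=B_2=B:=N!\,\Big(\frac{\eta}{2N}\Big)^NT(\delta). \tag{A.8}$$

*Step 2: expansion in $\delta$.* The functions $H$ and $\rho_{1\xi}$, and their first two derivatives, are bounded by $Ce^{-|x|}$. Also $\int|f|e^{-\|z\|_1}dz\le C^N$. Differentiating the shifted factors shows that $T$, $F_\xi$ and their first two derivatives are bounded by $C^N$ for $|\delta|\le1$.

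Since $f$ is odd, the reflection $(z,s)\mapsto(-z,-s)$ gives $T(0)=\bar F(0)=0$.

Let $\dot f$ be the derivative of $f$ under a common shift of the class-2 entries. The function $f$ is absolutely continuous on almost every line in this direction, and the formulas below show that $\dot f$ is integrable against $e^{-\|z\|_1}$. Therefore

$$T'(0)=\int\dot f\,H^{\otimes N},\qquad\bar F'(0)=E_\xi\int\dot f\,\rho_{1\xi}^{\otimes N}.$$

We claim that

$$|T'(0)|\ge C^{-N},\qquad\bar F'(0)\ge C^{-N}. \tag{A.9}$$

*Step 3: proof of (A.9) for the $\ell_p$-SVM.* Here $\dot f=(q-1)|D|^{q-2}$. Since $c/N\le|D|\le CN$ with probability at least $1/2$, we have $\bar F'(0)\ge N^{-C}$.

Let $V=(1/n_1+1/n_2)/2$, and let $\varphi_V$ be the $N(0,V)$ density. By Fourier transform, the image of the signed measure $H^{\otimes N}$ under $D$ has density $n_1^{-4n_1}n_2^{-4n_2}\varphi_V^{(4N)}$. Now use $\varphi_V''=2\,\partial\varphi_V/\partial V$ and $\int|x|^{q-2}\varphi_V=V^{q/2-1}E|Z|^{q-2}$. This gives

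$$T'(0)=(q-1)E|Z|^{q-2}\;n_1^{-4n_1}n_2^{-4n_2}\,V^{q/2-1-2N}\prod_{l=1}^{2N}(q-2l).$$

As $q$ is not an even integer, $|q-2l|\ge cl$ for every $l\ge1$. The product therefore has absolute value at least $C^{-N}N^{2N}$. Since $c/N\le V\le C/N$, the power of $V$ is also at least $C^{-N}N^{2N}$. Finally, $n_1^{-4n_1}n_2^{-4n_2}\ge N^{-4N}$. This proves (A.9).

*Step 4: proof of (A.9) for the standardized SVM.* With $\nu=n_1n_2/N$, the quantity $S-\nu D^2$ is the within-class sum of squares. Thus

$$\dot f=\frac1S-\frac{2\nu D^2}{S^2},\qquad|\dot f|\le\frac1S.$$

The average of $\nu D^2$ over all permutations of the entries is $S/(N-1)$. Both integrals in Step 2 are against permutation-invariant measures. We may therefore replace $\dot f$ by $(N-3)/\{(N-1)S\}$. Jensen's inequality then gives $\bar F'(0)\ge1/\{3(N-1)\}$.

Put $\tau=\{\lambda/(1+\lambda)\}^{1/2}$. Convolving two Gaussians and differentiating four times gives

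$$\int H(x)e^{-\lambda(x-y)^2}dx=\Big(\frac\pi{1+\lambda}\Big)^{1/2}\tau^4H(\tau y).$$

By (A.1) and Fubini's theorem,

$$\int\frac{H^{\otimes N}}{S}=\int H(x)^Ndx\cdot\int_0^\infty\Big(\frac{\lambda N}{\pi}\Big)^{1/2}\Big(\frac\pi{1+\lambda}\Big)^{N/2}\tau^{4N-1}\,d\lambda.$$

The last integral is at least $C^{-N}$, as one sees by restricting it to $[1,2]$.

The factor $\int H^N$ is a positive multiple of the $N$-fold convolution of $\hat H$ at zero. It is positive because $\hat H>0$ almost everywhere. The same property gives $|H(x)|<H(0)$ for $x\ne0$, so $(\int H^N)^{1/N}\to H(0)>0$ as $N\to\infty$. Hence $\int H^N\ge C^{-N}$ for all $N\ge4$, and (A.9) follows.

*Step 5: conclusion.* Put $\bar\Gamma=d\delta\bar F(\delta)$, and choose $C_0$ large compared with the constants above. By (5), Step 2, (A.8), (A.9) and $N!\ge(N/e)^N$, we have for large $d$

$$C^{-N}\Delta_d\le\bar\Gamma\le C^N\Delta_d,\qquad d|B|\ge C^{-N}\Delta_d/\delta.$$

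It follows from (5) that $\bar\Gamma/(d|B|)\to0$. It also follows that the errors in Lemma 1 and (A.6) are $o_p(\bar\Gamma)$.

Draw one test point $x_0^{(i)}$ from each $\pi_i$. Lemma 1 holds uniformly over the realized populations, so

$$\Gamma=\bar\Gamma\{1+o_p(1)\},\qquad\hat w^Tx_0^{(i)}=d(A_1+vB)+(i-1)\bar\Gamma+o_p(\bar\Gamma).$$

Since $v$ is uniform and independent of $\hat c$,

$$P\{|\hat c-d(A_1+vB)|\le2\bar\Gamma\}\le\frac{2\bar\Gamma}{d|B|}\to0.$$

Consider the event that $\Gamma\ge\bar\Gamma/2$ and both test points receive the same label. Its probability tends to one. For each $d$, fix a realization of $(\xi_1,\dots,\xi_d)$ for which its conditional probability is at least as large.

For these populations $\Gamma\ge\bar\Gamma/2$, which with Lemma 1 gives (b). On the event, exactly one of the two test points is misclassified. This gives (c). ∎

### Proof of Theorem 4

Fix $k$ and write $z=z_k$. The value $z_{(i,I)}$ is independent of $z^{i,I}$. Hence

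$$EU_i(z)=\mu_{ik}\{Ef(z)-W_i\},\qquad W_i=\sum_{I\subset\{1,\dots,r\}}(-1)^{|I|}Ef(z^{i,I}).$$

Each term of $U_i$ has second moment at most $N^C$. In the standardized case, use $|f|\le2S^{-1/2}$ and four entries of the unaltered class. So the standard deviation of $\hat c_r$ is at most $N^C2^rd^{1/2}$.

It remains to prove that $|W_i|\le N^C(4r/n_i)^{r-q_0}$. By symmetry, take $i=2$ and write $n=n_2$. We use the elementary bound

$$(1-\zeta)^{n/4}\zeta^l\le e^{-n\zeta/4}\zeta^l\le(4r/n)^l\qquad(0\le\zeta\le1,\ 1\le l\le r). \tag{A.10}$$

*The $\ell_p$-SVM.* Let $\Lambda=\sum_I(-1)^{|I|}\mathrm{Law}\{D(z^{2,I})\}$, so that $W_2=\int\psi\,d\Lambda$. Let $\chi_i$ be the characteristic function of the $k$th variable in class $i$. The sum over $I$ factorizes over the pairs:

$$\hat\Lambda(y)=\chi_1(-y/n_1)^{n_1}\,\chi_2(y/n)^{n-2r}\,\{\chi_2(y/n)^2-\chi_2(2y/n)\}^r.$$

Put $\zeta=1-|\chi_2(y/n)|^2\le\min(1,Cy^2)$. If $X$ has the class-2 law, then

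$$|\chi_2(2y/n)-\chi_2(y/n)^2|=\big|E\{e^{\mathrm iyX/n}-\chi_2(y/n)\}^2\big|\le\zeta.$$

Since $n-2r\ge n/2$, (A.10) gives

$$|\hat\Lambda(y)|\le(1-\zeta)^{n/4}\zeta^r\le C\min(1,y^{2q_0})\,(4r/n)^{r-q_0}. \tag{A.11}$$

In particular, the moments of $\Lambda$ of order below $2q_0$ vanish. If $q$ is an even integer, this gives $W_2=0$.

Otherwise, let $P$ be the sum of the terms of degree below $q-1$ in the Taylor series of the sine. By scaling,

$$\int_0^\infty\{\sin(yu)-P(yu)\}\,y^{-q}dy=I_q\,\psi(u)$$

for a constant $I_q$, and the integral converges absolutely. If $q<2$, then $P=0$ and $I_q>0$ by the alternating series test. If $q>2$, then $I_q\ne0$ because $\sin y-P(y)$ has constant sign for $y>0$.

Fubini's theorem and the vanishing moments now give

$$W_2=I_q^{-1}\int_0^\infty\operatorname{Im}\hat\Lambda(y)\,y^{-q}dy.$$

By (A.11) and $q>1$, we conclude that $|W_2|\le C(4r/n)^{r-q_0}$.

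*The standardized SVM.* Insert (A.1) into $f=\sum_ja_j^0t_jz_j/S$. Fix $j$, $\lambda$ and $y$. Put $g(x)=e^{-\lambda(x-y)^2}\in[0,1]$ and $\zeta=1-Eg(X)$, with $X$ from class 2. The alternating sum of expectations factorizes over the $r$ pairs and the unpaired entries, as follows.

- The block containing $j$ contributes at most $2E|z_j|\le C$ in absolute value.
- Each of the at least $r-1$ other pairs contributes $-\operatorname{Var}\{g(X)\}$, which has absolute value at most $\zeta$.
- Each of the at least $n-2r-1\ge n/4$ other unpaired entries of class 2 contributes $1-\zeta$.
- Each other entry of class 1 contributes a number in $[0,1]$. We keep four of these factors.

By (A.10), the second and third groups together are bounded by $(4r/n)^{r-1}$. By (A.1) for four entries, the four retained factors integrate against $(\lambda N/\pi)^{1/2}dy\,d\lambda$ to $(N/4)^{1/2}ES_4^{-1}$. These factors also justify the use of Fubini's theorem. Since $\sum_ja_j^0=2$, we obtain $|W_2|\le CN^{1/2}(4r/n)^{r-1}$. This suffices because $4r\le n$. ∎

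### Proof of Corollary 1

For part 1, take $\Delta_d=d^{(1+\gamma)/2}$, $\varepsilon=1/2$ and $M=1$ in Theorem 3. Choose $c_1$ so that $C_0^{2n}\le d^{(1-\gamma)/4}$ whenever $n\le c_1\log d$. Then (5) holds, and the resulting populations have $\Gamma\ge d^\gamma$.

For part 2, put $\alpha=\gamma/2-1/4$, so that $2^r\le2d^\alpha$. For large $c_2$ we have $4r/n\le2^{-1/\alpha}$, and hence $(4r/n)^{r-q_0}=O(1/d)$. Theorem 4 gives

$$E|\hat c_r-\theta|\le d^{1/2+\alpha+o(1)}=o(d^\gamma).$$

The result follows from (4). ∎

## References

Aoshima, M., Yata, K. (2014). A distance-based, misclassification rate adjusted classifier for multiclass, high-dimensional data. *Ann. Inst. Statist. Math.* 66, 983–1010.

Bennett, K. P., Bredensteiner, E. J. (2000). Duality and geometry in SVM classifiers. *Proc. 17th International Conference on Machine Learning*, 57–64.

Chan, Y.-B., Hall, P. (2009). Scale adjustments for classifiers in high-dimensional, low sample size settings. *Biometrika* 96, 469–478.

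Egashira, K., Yata, K., Aoshima, M. (2021). Asymptotic properties of distance-weighted discrimination and its bias correction for high-dimension, low-sample-size data. *Jpn. J. Stat. Data Sci.* 4, 821–840.

Hall, P., Marron, J. S., Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *J. R. Stat. Soc. B* 67, 427–444.

Halmos, P. R. (1946). The theory of unbiased estimation. *Ann. Math. Statist.* 17, 34–43.

Huang, S., Tong, T., Zhao, H. (2010). Bias-corrected diagonal discriminant rules for high-dimensional classification. *Biometrics* 66, 1096–1106.

Jiao, J., Han, Y., Weissman, T. (2018). Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183.

Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Lyu, J., Zhou, K., Zhong, Y. (2025). A statistical theory of overfitting for imbalanced classification. arXiv:2502.11323.

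Nakayama, Y. (2026). Asymptotic properties of support vector machines in high-dimension, low-sample-size settings under a spiked model. arXiv:2609.39173.

Nakayama, Y., Yata, K., Aoshima, M. (2017). Support vector machine and its bias correction in high-dimension, low-sample-size settings. *J. Statist. Plann. Inference* 191, 88–100.

Nakayama, Y., Yata, K., Aoshima, M. (2020). Bias-corrected support vector machine with Gaussian kernel in high-dimension, low-sample-size settings. *Ann. Inst. Statist. Math.* 72, 1257–1286.

Tian, K., Kong, W., Valiant, G. (2017). Learning populations of parameters. *Advances in Neural Information Processing Systems* 30.

van der Vaart, A. W., Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
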